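# Popularity in multidimensional location games: a second-eigenvalue law for log-concave markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When products have several characteristics, the Hotelling–Downs duopoly has no pure equilibrium unless some point is a median in every direction. We determine, up to absolute constants, how much taste for popularity restores one. We use the model of Fournier and Schröder with pessimistic firms, in any dimension $d\ge2$ and with any log-concave distribution of consumers. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix and $S^2$ their sum. A popularity weight $C\lambda_2/S$ always suffices, and for every spectrum some distribution requires $c\lambda_2/S$. The firms locate at the average position of the consumers who are median along the principal axis. Above this level we find the order of the largest differentiation between firms with equal shares, and of the worst welfare loss. With $n\ge3$ firms a weight $C\lambda_1(\log n)^2/S$ suffices, and three firms facing Gaussian consumers require $c\lambda_1/S$. Optimistic and neutral duopolies have no pure equilibrium.

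## 1 Introduction

The median voter theorem is a statement about a line. With a second dimension, every position can typically be beaten by another, and two competitors have no pure equilibrium (Plott, 1967; Davis, DeGroot and Hinich, 1972). This holds however unimportant the second dimension is, because agents are assumed to switch for arbitrarily small gains.

Agents who value popular choices do not switch so easily. Fournier and Schröder (2024) add such a taste to the location game on the unit interval. They observe that a firm which offers almost the same product as its rival may end up with no customers. On the interval an equilibrium exists anyway, and this threat only enlarges the set of equilibria. We ask how strong it must be to create an equilibrium in higher dimensions.

*First motivating example.* Two parties compete in an electorate that is divided mainly along a left–right axis and only mildly on other issues. Poole and Rosenthal (1997) report such a pattern for American legislators. How large a bandwagon effect is needed to rescue the one-dimensional prediction?

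*Second motivating example.* Two free media services choose their content in a space with hundreds of attributes, none of them dominant. Each attribute gives a challenger one more direction of attack. Does stability then require a stronger network effect?

One formula answers both questions, and in both cases a weak effect is enough.

**Our model.** Firms choose points of $\mathbb R^d$, $d\ge 2$, and maximize their market shares. A consumer pays the Euclidean distance to the chosen firm and gains $a$ times its market share. Given the locations, several market equilibria may exist. A pessimistic firm evaluates a deviation by the worst of them, an optimistic firm by the best, and a neutral firm by their average. Consumers have a log-concave density, which covers Gaussians and uniform distributions on convex bodies. No symmetry is assumed. The covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $S=(\sum_j\lambda_j)^{1/2}$ is the root mean square distance of consumers from their mean.

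**Our results.** The main result is Theorem 3.5. Two pessimistic firms have a pure equilibrium as soon as
$$\frac aS\ \ge\ C\,\frac{\lambda_2}{\lambda_1+\dots+\lambda_d},$$
where $C$ is an absolute constant. The fraction on the right is the share of variance explained by the second principal component. It is of order $1/d$ in an isotropic market. In a thin planar market it is of the order of the *square* of the ratio of width to length. For every spectrum the bound is attained, up to a constant, by a uniform distribution on a convex body. We also give a formula, exact up to constants, for the threshold of each individual distribution.

The equilibrium location is found in two steps: take the consumers who are median along the principal axis, and then average their positions. The overall mean will not do, since it can require $\lambda_1$ in place of $\lambda_2$.

Once $a\ge C\lambda_2/S$, the first eigenvalue governs the outcome. While $a\le\lambda_1/S$, the largest equilibrium distance between two firms with equal shares is of order $aS/\sqrt{\lambda_1}$ (Theorem 3.8, which also covers larger $a$). This is $a\sqrt d$ in an isotropic market, against $a$ on the interval. The worst equilibrium loses an amount of welfare of order $a+\lambda_1/S$ (Theorem 4.1).

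The role of $\lambda_2$ is specific to a pessimistic duopoly. With $n\ge3$ pessimistic firms an equilibrium exists if $a\ge C\lambda_1(\log n)^2/S$, and three firms in a Gaussian market have none if $a\le c\lambda_1/S$ (Theorem 3.9). Two optimistic or two neutral firms never have one. We do not optimize the constants, and we prove no lower bound for four or more firms.

**Related literature.** The closest paper is Fournier and Schröder (2024), from which we take the utility function, the market equilibria and the three attitudes. It treats two firms and uniform consumers on an interval. Congestion (Kohlberg, 1983; Peters, Schröder and Vermeulen, 2018) and a taste for clustered facilities (Anshelevich, Lin and Prisament, 2026) have also been studied on an interval.

Several other remedies for multidimensional instability are known. Caplin and Nalebuff (1988, 1991) show that in a log-concave electorate no alternative beats the mean by a 64% majority. They bound the size of a winning majority, whereas we bound its stakes. Probabilistic voting restores equilibrium when there is enough noise (Lindbeck and Weibull, 1987), and the covariance matrix enters the local conditions of Schofield (2007). Bade (2011) obtains equilibria from parties' aversion to uncertainty about the electorate.

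A further approach gives one position a fixed advantage. This may be additive, as with valence or the $\varepsilon$-core (Ansolabehere and Snyder, 2000; Tovey, 2010), or multiplicative (Aronov et al., 2021). The additive results use the yolk, the smallest ball that meets all median hyperplanes (McKelvey, 1986). A popularity advantage is endogenous and vanishes when the market is evenly split, so we need a weighted version of the yolk. We know of no earlier existence threshold in terms of the second eigenvalue.

Our main geometric estimate makes quantitative a classical observation of Dupin (1822): tilting a hyperplane about the centroid of its section does not change, to first order, the mass on either side. The proof uses the convex bodies of Ball (1988). The three-firm result is a robust version, for Gaussians, of the non-existence theorem of Shaked (1975).

## 2 The model

Fix $d\ge2$ and $a>0$. The ideal point $V$ of a random consumer has a log-concave density $f$ on $\mathbb R^d$, with mean $b$ and covariance matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$, and let $e_1$ be a unit eigenvector for $\lambda_1$. We write
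$$S=\sqrt{\operatorname{tr}\Sigma},\qquad \sigma_1=\sqrt{\lambda_1},\qquad R(x)=\big(\mathbb E|V-x|^2\big)^{1/2}=\sqrt{S^2+|x-b|^2}.$$
For $u\ne0$, let $\sigma(u)$ be the standard deviation of $\langle V,u\rangle$ and $m(u)$ its unique median. As for any random variable, $|m(u)-\langle b,u\rangle|\le\sigma(u)$. Conditioning on a hyperplane means restricting the density to it and normalizing.

The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $d$, $f$, $a$ or the number of firms. We write $A\asymp B$ for $cB\le A\le CB$.

There are $n$ firms, and $n=2$ except in Section 3.4.3. Firm $i$ chooses $x_i\in\mathbb R^d$, and its payoff is its market share $s_i$. Consumer $v$ obtains $\theta+as_i-|v-x_i|$ from firm $i$, where $\theta$ is a constant.

**Definition 2.1 (Market equilibrium).** A vector $(s_1,\dots,s_n)$ is a *market equilibrium* for given locations if consumers can be assigned to firms, possibly fractionally, so that firm $i$ receives mass $s_i$ and almost every consumer is assigned only to firms of maximal utility.

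Market equilibria exist by Kakutani's theorem.

**Definition 2.2 (Nash equilibrium).** A *pessimistic* firm values a deviation at the infimum of its share over the resulting market equilibria. An *optimistic* firm uses the supremum. A *neutral* firm uses the arithmetic mean, with any convention when the set is infinite. Locations together with a market equilibrium form a *Nash equilibrium* (NE) if no firm values a change of its location above its current share.

## 3 Characterization of Nash equilibria

### 3.1 Characterization of market equilibria

Consider a firm at $y$ whose rival is at $x$, and put $D=|V-x|-|V-y|$. Its share $s\in[0,1]$ corresponds to a market equilibrium exactly when
$$\mathbb P\big(D>a(1-2s)\big)\le s\le\mathbb P\big(D\ge a(1-2s)\big).\tag{1}$$
If $y=x+\rho e$ with $|e|=1$ and $\rho>0$, then
$$D=\frac{2\rho\langle V-x,e\rangle-\rho^2}{|V-x|+|V-y|}.\tag{2}$$

**Proposition 3.1.** *The smallest solution of (1) exists and equals*
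$$\underline s(y,x)=\min\{s\in[0,1]:\ \mathbb P(D>a(1-2s))\le s\}.$$

*Proof.* The function $F(s)=\mathbb P(D>a(1-2s))$ is nondecreasing. The set $A=\{s:F(s)\le s\}$ contains $1$ and every solution of (1). Let $s_0=\inf A$. For $s\in A$ we have $F(s_0)\le F(s)\le s$, so $F(s_0)\le s_0$. By monotonicity $F(s_0)\in A$, so $F(s_0)=s_0$. Hence $s_0$ solves (1). ∎

Call $x$ **safe** if $\underline s(y,x)\le\frac12$ for every $y$. Equivalently,
$$\text{for every }y\text{ there is }s\in[0,\tfrac12]\text{ with }\ \mathbb P\big(D>a(1-2s)\big)\le s.\tag{3}$$
By (3), a safe location remains safe when $a$ increases.

**Corollary 3.2.** *Suppose that both firms are pessimistic. In any NE, a firm with share at least $\frac12$ is at a safe location. A profile with market equilibrium $(\frac12,\frac12)$ is an NE if and only if both locations are safe. In particular, an NE exists if and only if some location is safe.*

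*Proof.* Firm 1 has no profitable deviation if and only if $s_1\ge\underline s(y,x_2)$ for all $y$, the case $y=x_1$ being automatic. The same holds for firm 2, and the first two assertions follow. For the last, $(\frac12,\frac12)$ is a market equilibrium whenever $x_1=x_2$. ∎

### 3.2 Optimistic firms

The argument of Fournier and Schröder applies unchanged.

**Proposition 3.3.** *Two optimistic firms have no NE.*

*Proof.* If $|y-x|\le a$, then $s=1$ solves (1). A firm with share at most $\frac12$ therefore gains by moving near its rival. ∎

### 3.3 Neutral firms

On the unit interval, neutral firms have an equilibrium when $a\le\frac12$. It does not survive a second dimension.

**Proposition 3.4.** *For $d\ge2$ and every $a>0$, two neutral firms have no NE.*

A slightly inferior product needs more than half of the market to balance its rival. This raises the interior market equilibrium, and with it the average.

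*Proof.* Suppose $s_1\le\frac12$ and put $x=x_2$. Since $d\ge2$, continuity gives a unit vector $e$ with $\mathbb P(\langle V-x,e\rangle>0)=\frac12$. Let firm 1 move to $y=x+\rho e\neq x_1$, with $0<\rho<a$.

Write $v=x+(\rho/2+t)e+w$ with $w\perp e$. For $|\zeta|<1$, the region $\{D>\rho\zeta\}$ is $\{t>h(\zeta,w)\}$, where
$$h(\zeta,w)=\zeta\sqrt{\rho^2/4+|w|^2/(1-\zeta^2)}.$$
The level sets of $D$ are null. So the solutions of (1) are $0$, $1$, and the numbers $\frac12-\frac{\rho\zeta}{2a}$ for which $\zeta\in(-1,1)$ is a zero of
$$\Phi(\zeta)=G(\zeta)+\frac{\rho\zeta}{2a}-\frac12,\qquad G(\zeta)=\mathbb P(D>\rho\zeta).$$
We have $\partial_\zeta h\ge|w|$, and the hyperplane $x+e^\perp$ meets the interior of the support of $f$. Hence there are $\kappa,\zeta_0>0$ such that, for all small $\rho$,
$$G(\zeta)-G(\zeta')\ge\kappa(\zeta'-\zeta)\qquad(-\zeta_0\le\zeta\le\zeta'\le\zeta_0).$$
Also $G(0)<\frac12$, and $G(0)\to\frac12$ as $\rho\to0$. For small $\rho$, the continuous function $\Phi$ is thus positive on $(-1,-\zeta_0]$, strictly decreasing on $[-\zeta_0,\zeta_0]$ and negative on $[0,1)$. It has exactly one zero, which is negative. The possible shares are $0$, $1$ and one number above $\frac12$, so their mean exceeds $s_1$. ∎

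### 3.4 Pessimistic firms

Define
$$\delta_x(u)=m(u)-\langle x,u\rangle,\qquad T(x)=\sup_{|e|=1}|\delta_x(e)|\big(|\delta_x(e)|+\sigma(e)\big).$$
For a unit vector $e$, the number $|\delta_x(e)|$ is the distance from $x$ to the median hyperplane with normal $e$. The quantity $T(x)$ gives this distance more weight in directions where consumers disagree more. Our candidate location is
$$x^*=\mathbb E\big[\,V\ \big|\ \langle V,e_1\rangle=m(e_1)\,\big].$$

**Theorem 3.5.** *Consider two pessimistic firms and a log-concave density on $\mathbb R^d$, $d\ge2$.*

*(i) If $a\ge C\lambda_2/S$, then $(x^*,x^*,\frac12,\frac12)$ is an NE.*

*(ii) There is a threshold $a^*\ge0$ such that an NE exists for $a>a^*$ and none exists for $a<a^*$. It satisfies $a^*\asymp\inf_xT(x)/S$.*

*(iii) For any $\lambda_1\ge\dots\ge\lambda_d>0$, there is a convex body whose uniform distribution has these eigenvalues and satisfies $a^*\ge c\lambda_2/S$.*

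The proof rests on two propositions. The first decides, up to a constant factor in $a$, whether a given location is safe.

**Proposition 3.6.** *Let $x\in\mathbb R^d$.*

*(a) For every $y$, either $\mathbb P(D>0)\le\frac12$ or $\mathbb P\big(D>CT(x)/R(x)\big)\le\frac14$. Consequently $x$ is safe if $a\ge2CT(x)/R(x)$.*

*(b) If $a\le cT(x)/R(x)$, then $x$ is not safe.*

We use the following estimates, which are proved in the appendix.

**Claim 1.** *Let $Y=|V-x|/R(x)$. Let $Z$ be an affine function of $V$ with variance $1$, median $0$ and density $g$. Then:*

1. *$\mathbb P(Y\le c)\le\frac18$.*
2. *The events $\{Z\ge\frac18,\,Y\le4\}$ and $\{Z\le-\frac18,\,Y\le4\}$ each have probability at least $\frac14$.*
3. *For $|z|\le\frac18$ and $t\ge 0$, we have $g(z)\ge\frac1{24}$ and $\mathbb P(Y\ge t\mid Z=z)\le Ce^{-ct}$.*
4. *$\mathbb P(0\le Z\le\varepsilon Y)\le C\varepsilon$ for every $\varepsilon>0$.*

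*Proof of Proposition 3.6.* For a unit vector $e$, write $\delta=\delta_x(e)$, $\sigma=\sigma(e)$ and $\langle V-x,e\rangle=\delta+\sigma Z$. Then $Z$ has variance $1$ and median $0$, and $|\mathbb EZ|\le1$.

(a) The case $y=x$ is trivial, so let $y=x+\rho e$ with $\rho>0$. If $\rho\ge2\delta$, then (2) gives $\mathbb P(D>0)\le\frac12$. Otherwise $0<\rho<2\delta$. On $\{Z\le4\}$ the numerator of (2) is then at most $4\delta(\delta+4\sigma)\le16T(x)$. On $\{Y>c\}$ the denominator is at least $cR(x)$. By Chebyshev's inequality and Claim 1.1, both events hold outside a set of probability at most $\frac19+\frac18<\frac14$. This proves the alternative. Condition (3) follows with $s=\frac12$ or $s=\frac14$.

(b) Here $T(x)>0$, since $a>0$. As $\delta_x$ is odd, we can choose $e$ with $\delta>0$ and $\delta(\delta+\sigma)\ge T(x)/2$. Then $a\le\kappa\,\delta(\delta+\sigma)/R(x)$, where $\kappa=2c$ may be taken as small as we wish.

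Let $y=x+\delta e$. The numerator of (2) is $\delta^2+2\delta\sigma Z$. By Claim 1.3,
$$\mathbb P(D>0)=\mathbb P\big(Z>-\delta/(2\sigma)\big)>\tfrac12,$$
so $s=\frac12$ fails in (3).

Now let $s<\frac12$ and $\eta=1-2s$. On $\{Z\ge0\}$ we have $|V-y|<|V-x|$, and therefore
$$D\ge\frac{\delta(\delta/2+\sigma Z)}{R(x)\,Y}.$$
So the event $E=\{Z\ge0,\ D\le a\eta\}$ implies
$$\delta/2+\sigma Z\le\kappa\eta(\delta+\sigma)Y.$$
If $\delta\ge\sigma$, this forces $Y\ge1/(4\kappa\eta)$, and Markov's inequality gives $\mathbb P(E)\le4\kappa\eta$. If $\delta<\sigma$, it forces $0\le Z\le2\kappa\eta Y$, and Claim 1.4 gives $\mathbb P(E)\le C\kappa\eta$. For a small absolute $\kappa$, both cases yield $\mathbb P(E)<\eta/2$. Hence $\mathbb P(D>a\eta)>\frac12-\frac\eta2=s$, and (3) fails. ∎

The second proposition does not involve the game. It is a quantitative median voter theorem.

**Proposition 3.7.** *Let $e$ be a unit vector and $e_\perp=e-\langle e,e_1\rangle e_1$. Then*
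$$|\delta_{x^*}(e)|\le C\,\frac{\sigma(e_\perp)^2}{\sigma(e)}\le C\min\Big\{\frac{\lambda_2}{\sigma(e)},\ \sqrt{\lambda_2}\Big\},$$
*where $\sigma(0)=0$. In particular, $T(x^*)\le C\lambda_2$ and $|x^*-b|\le C\sigma_1$.*

The square in the numerator is essential. The bound $|\delta_{x^*}(e)|\le C\sqrt{\lambda_2}$ controls the radius of the yolk, but by itself it would only give $T(x^*)\le C\sqrt{\lambda_1\lambda_2}$.

Together with Proposition 3.6(a), the result says that whenever a majority prefers some alternative to $x^*$, at most a quarter of the population gains more than $C\lambda_2/S$ from the change. The dimension plays no role because each direction can be treated in a plane. The planar statement is proved in the appendix.

**Claim 2.** *Let $(Z,U)$ be log-concave in $\mathbb R^2$ with identity covariance matrix. Suppose that $Z$ has median $0$ and $\mathbb E[U\mid Z=0]=0$. Then for $(\alpha,\beta)\ne0$,*
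$$|\operatorname{med}(\alpha Z+\beta U)|\le\frac{C\beta^2}{\sqrt{\alpha^2+\beta^2}}.$$

*Proof of Proposition 3.7.* If $e_\perp=0$, then $\delta_{x^*}(e)=0$. Otherwise put
$$Z=\frac{\langle V-x^*,e_1\rangle}{\sigma_1},\qquad U=\frac{\langle V-x^*,e_\perp\rangle}{\sigma(e_\perp)}.$$
This pair is log-concave. Its coordinates are uncorrelated because $e_1$ is an eigenvector of $\Sigma$. The definition of $x^*$ gives the remaining hypotheses of Claim 2. Apply the claim with $\alpha=\langle e,e_1\rangle\sigma_1$ and $\beta=\sigma(e_\perp)$. Since $\alpha Z+\beta U=\langle V-x^*,e\rangle$ and $\alpha^2+\beta^2=\sigma(e)^2$, we obtain the first inequality.

The second follows from $\sigma(e_\perp)\le\min\{\sigma(e),\sqrt{\lambda_2}\}$, and it gives $T(x^*)\le C\lambda_2$. Finally, $|\langle x^*-b,e\rangle|\le|\delta_{x^*}(e)|+\sigma(e)\le C\sigma_1$ for every unit $e$. ∎

*Proof of Theorem 3.5(i) and (ii).* Since $R(x^*)\ge S$, Propositions 3.6 and 3.7 show that $x^*$ is safe when $a\ge C\lambda_2/S$. Corollary 3.2 gives (i).

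Safety is monotone in $a$, so the threshold $a^*$ exists. By Proposition 3.6, $a^*\asymp\inf_xT(x)/R(x)$. Put $\tau=\inf_xT(x)$, so that $\tau\le C\lambda_2\le CS^2$. From $R\ge S$ we get $a^*\le C\tau/S$.

For the reverse inequality, let $h=|x-b|$. If $h\le2S$, then $R(x)\le3S$ and $T(x)/R(x)\ge\tau/(3S)$. If $h>2S$, the direction $e=(x-b)/h$ has $|\delta_x(e)|\ge h-\sigma(e)\ge h/2$, while $R(x)\le2h$. Then $T(x)/R(x)\ge h/8\ge S/4\ge c\tau/S$. ∎

#### 3.4.1 A worst-case example: triangular markets

*Proof of Theorem 3.5(iii).* Let $(P,Q)$ be uniform on the triangle $\{|q|\le p\le1\}$, which has area $1$. The coordinates are uncorrelated, with variances $\frac1{18}$ and $\frac16$. Let $V_1=\sqrt{18\lambda_1}\,P$ and $V_2=\sqrt{6\lambda_2}\,Q$. Let the other coordinates be independent and uniform on intervals, with variances $\lambda_3,\dots,\lambda_d$. Then $V$ is uniform on a triangular prism and has the required spectrum.

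For $|\varepsilon|\le\frac13$ and $0\le t\le1-|\varepsilon|$, the set $\{P+\varepsilon Q\le t\}$ is a triangle of area $t^2/(1-\varepsilon^2)$. The value $t=\sqrt{(1-\varepsilon^2)/2}$ lies in this range, so it is the median of $P+\varepsilon Q$.

Let $e_1,e_2$ be the first two coordinate vectors and $u_\pm=e_1\pm e_2/\sqrt3$. Taking $\varepsilon=0$ and $\varepsilon=\pm\frac13\sqrt{\lambda_2/\lambda_1}$ gives
$$m(e_1)=3\sigma_1,\qquad m(u_\pm)=\sqrt{9\lambda_1-\lambda_2}.$$
Since $e_1=(u_++u_-)/2$, every $x$ satisfies
$$\delta_x(e_1)-\tfrac12\big(\delta_x(u_+)+\delta_x(u_-)\big)=3\sigma_1-\sqrt{9\lambda_1-\lambda_2}\ge\frac{\lambda_2}{6\sigma_1}.$$
So one of the three vectors, say $u$, has $|\delta_x(u)|\ge\lambda_2/(12\sigma_1)$. It also has $\sigma(u)\ge\sigma_1$ and $|u|^2\le\frac43$. Hence
$$T(x)\ge\frac{|\delta_x(u)|\,\sigma(u)}{|u|^2}\ge\frac{\lambda_2}{16},$$
and part (ii) concludes the proof. ∎

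In this example $\delta_b(e_1)=(3-2\sqrt2)\sigma_1$. By Proposition 3.6(b), the mean is safe only if $a\ge c\lambda_1/S$, however small $\lambda_2$ is.

#### 3.4.2 Differentiation

Let
$$\psi(r)=\frac{r(r+\sigma_1)}{r+S}.$$
Since $\sigma_1\le S$, this function is increasing and satisfies
$$k\psi(r)\le\psi(kr)\le k^2\psi(r)\qquad(k\ge1).\tag{4}$$
Define $r_a$ by $\psi(r_a)=a$. Explicitly,
$$r_a\asymp\begin{cases}aS/\sigma_1&\text{if }a\le\lambda_1/S,\\ \sqrt{aS}&\text{if }\lambda_1/S\le a\le S,\\ a&\text{if }a\ge S.\end{cases}$$

**Theorem 3.8.** *Consider two pessimistic firms and let $a\ge C\lambda_2/S$. Every point within distance $cr_a$ of $x^*$ is safe, and every safe point is within distance $Cr_a$ of $x^*$. The supremum of $|x_1-x_2|$ over all NE with $s_1=s_2$ is $\asymp r_a$.*

The safe set is thus roughly a ball, even in a very elongated market. A firm that strays in a minor direction is attacked by a rival who also moves along the principal axis, where consumers' preferences are strongest.

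*Proof.* Let $r=|x-x^*|$. Since $|x^*-b|\le CS$, we have $R(x)\asymp S+r$. From $|\delta_x(e)|\le|\delta_{x^*}(e)|+r$ and Proposition 3.7,
$$T(x)\le C\big(\lambda_2+r(r+\sigma_1)\big),\qquad\text{so}\qquad \frac{T(x)}{R(x)}\le C\Big(\frac{\lambda_2}S+\psi(r)\Big).$$
By (4) and Proposition 3.6(a), $x$ is safe when $r\le cr_a$.

Conversely, let $r\ge kr_a$ with $k\ge1$. We may assume $a\ge2\lambda_2/S\ge\psi(\lambda_2/\sigma_1)$, so $r_a\ge\lambda_2/\sigma_1$. Choose the sign of $e_1$ so that $\langle x-x^*,e_1\rangle\ge0$, and let $e$ be the unit vector that bisects the angle between $e_1$ and $x-x^*$. Then
$$\langle x-x^*,e\rangle\ge r/\sqrt2,\qquad \sigma(e)\ge\sigma_1/\sqrt2,\qquad |\delta_{x^*}(e)|\le C\lambda_2/\sigma_1\le Cr/k.$$
For large $k$ this gives $|\delta_x(e)|\ge r/2$, and so $T(x)/R(x)\ge c\psi(r)\ge cka$. By Proposition 3.6(b), $x$ is not safe if $k$ is a large enough absolute constant.

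In an NE with equal shares both locations are safe, so their distance is at most $Cr_a$. The two locations $x^*\pm cr_ae_1$ are safe, and their bisector is a median hyperplane. They therefore admit the market equilibrium $(\frac12,\frac12)$ and form an NE. ∎

#### 3.4.3 More than two firms

**Theorem 3.9.** *Suppose that firms are pessimistic.*

*(i) For any log-concave density and $n\ge3$, if $a\ge C\lambda_1(\log n)^2/S$, then all firms locating at $b$ with shares $1/n$ is an NE.*

*(ii) For any Gaussian density and $n=3$, if $a\le c\lambda_1/S$, then there is no NE.*

A Gaussian market has $T(b)=0$, so two firms have an equilibrium for every $a>0$. A third firm raises the required weight to order $\lambda_1/S$.

For a unit vector $e$, let $\Gamma_e=\langle V-b,e\rangle^2/|V-b|$. The distance from $V$ to the line $b+\mathbb Re$ is $\sqrt{|V-b|^2-\langle V-b,e\rangle^2}$. Hence
$$|V-b|-|V-y|\le\Gamma_e\qquad\text{for all }y\in b+\mathbb Re.\tag{5}$$
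The next claim and part (ii) are proved in the appendix.

**Claim 3.** *For $L\ge1$, $\ \mathbb P(\Gamma_e>CL^2\lambda_1/S)\le4e^{-L}$. In particular, $\mathbb E\Gamma_e\le C\lambda_1/S$. Moreover, $\mathbb E\big[h^2/\max\{|V-b|,h\}\big]\le C\psi(h)$ for all $h>0$.*

*Proof of Theorem 3.9(i).* Let a firm move to $y$. Any two-firm market equilibrium between this firm and one rival at $b$ extends to an $n$-firm market equilibrium in which the other rivals have share zero. So it is enough to show $\underline s(y,b)\le1/n$. By (5) and Claim 3 with $L=\log(4n)$,
$$\mathbb P\big(D>a(1-2/n)\big)\le\mathbb P(\Gamma_e>a/3)\le1/n.$$
Proposition 3.1 concludes the proof. ∎

## 4 Welfare analysis

We return to two pessimistic firms. If consumer $v$ is assigned to firm $i(v)$, the consumers' surplus is
$$W=\theta+a(s_1^2+s_2^2)-\mathbb E|V-x_{i(V)}|.$$
Let $W^{\rm opt}$ be its supremum over all locations and assignments, and $W^{\rm worst}$ its infimum over all NE. We study their difference, an additive price of anarchy that does not depend on $\theta$.

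**Theorem 4.1.** *If $a\ge C\lambda_2/S$, then $W^{\rm opt}-W^{\rm worst}\asymp a+\lambda_1/S$.*

The first term is the cost of dividing consumers who would gain from choosing together. The second is the cost of offering too little variety. For $a\le\lambda_1/S$, popularity thus secures existence without raising the order of the loss.

*Proof.* Take $b=0$.

*Upper bound.* By (5) and Claim 3, any two locations satisfy $\mathbb E\min_i|V-x_i|\ge\mathbb E|V|-C\lambda_1/S$. Hence
$$W^{\rm opt}\le\theta+a-\mathbb E|V|+C\lambda_1/S.$$
In an NE some firm is at a safe point $x=he$, with $|e|=1$ and $h\ge 0$. Every consumer can choose this firm, so $W\ge\theta-\mathbb E|V-x|$. If $h=0$ we are done. Otherwise,
$$|V-x|-|V|=\frac{h^2-2h\langle V,e\rangle}{|V|+|V-x|}\le\frac{2h^2}{\max\{|V|,h\}}+\Gamma_e.$$
By Claim 3, the right side has expectation at most $C(\psi(h)+\lambda_1/S)$. Theorem 3.8 and Proposition 3.7 give $h\le C(r_a+\sigma_1)$. By (4), $\psi(h)\le C(\psi(r_a)+\psi(\sigma_1))\le C(a+\lambda_1/S)$, as required.

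*Lower bound.* Consider the NE $(x^*,x^*,\frac12,\frac12)$. Assigning all consumers to one firm raises welfare by $a/2$.

Alternatively, move one firm to $x^*+\sigma_1e_1/8$ and assign each consumer to the nearer firm. The popularity term does not fall. Let $Z=\langle V-x^*,e_1\rangle/\sigma_1$ and $Y=|V-x^*|/R(x^*)$. On $\{Z\ge\frac18,\,Y\le4\}$, formula (2) shows that the distance falls by at least $(\lambda_1/64)/(8R(x^*))\ge c\lambda_1/S$. This event has probability at least $\frac14$ by Claim 1.2, and no distance rises. The larger of the two gains is at least $c(a+\lambda_1/S)$. ∎

## 5 Appendix

We use the following known facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If $X$ is real and log-concave with variance $1$, its density is at most $1$, and $\mathbb P(|X-\mathbb EX|>t)\le e^{1-t}$. A log-concave density on $\mathbb R^2$ with identity covariance is at most $C$ (Lovász and Vempala, 2007, Section 5).
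- **(F3)** If $X$ is a log-concave random vector, possibly supported on a hyperplane, then $\mathbb P(|X|>tr)\le\mathbb P(|X|>r)^{(t+1)/2}$ for $r>0$ and $t\ge1$ (Lovász and Simonovits, 1993; Guédon, 1999).
- **(F4)** If $p$ is a log-concave density on $\mathbb R^2$ that is positive near the origin, the star body with radial function $\ell(u)=\big(2\int_0^\infty rp(ru)\,dr\big)^{1/2}$ is convex (Ball, 1988; see Klartag, 2006, for densities that are not even).
- **(F5)** There are absolute constants $c_1,c_2\in(0,1)$ such that $\mathbb P(|V-b|\le\varepsilon S)\le\varepsilon^{c_2S/\sigma_1}$ for $0<\varepsilon<c_1$ (Paouris, 2012; stated in this form as Theorem 13 of Adamczak et al., 2012).

*Proof of Claim 1.* Choose $r$ with $\mathbb P(Y\le r)=\frac18$. By (F3),
$$1=\mathbb EY^2\le r^2\Big(1+\int_1^\infty2t(7/8)^{(t+1)/2}dt\Big),$$
so $r\ge c$. This is item 1.

Since $g\le1$, we have $\mathbb P(Z\ge\frac18)\ge\frac38$. Since $\mathbb EZ^2\le2$ and $\mathbb EY^2=1$, each of the events $\{|Z|>6\}$ and $\{Y>4\}$ has probability at most $\frac1{16}$. Thus $\mathbb P(\frac18\le Z\le6,\ Y\le4)\ge\frac14$, and likewise for $-Z$. This gives item 2.

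The function $\tilde g(z)=g(z)\,\mathbb P(Y\le4\mid Z=z)$ is a marginal of the restriction of $f$ to a ball, so it is log-concave. By the previous paragraph it is at least $\frac1{24}$ somewhere in $[\frac18,6]$ and somewhere in $[-6,-\frac18]$. Hence $\tilde g\ge\frac1{24}$ on $[-\frac18,\frac18]$. On this interval $g\ge\frac1{24}$ and, as $g\le 1$, also $\mathbb P(Y>4\mid Z=z)\le\frac{23}{24}$. Applying (F3) to the conditional law gives item 3.

Finally, by Markov's inequality and item 3,
$$\mathbb P(0\le Z\le\varepsilon Y)\le\mathbb P\Big(Y\ge\frac1{8\varepsilon}\Big)+\int_0^{1/8}Ce^{-cz/\varepsilon}dz\le C\varepsilon.\qquad∎$$

*Proof of Claim 2.* Let $p$ be the density of $(Z,U)$ and $b'$ its mean. We apply Claim 1 to this vector, with $Y=|(Z,U)-b'|/\sqrt2$.

*Step 1: $p\ge c$ on a disc of radius $c$ around the origin.* By Claim 1.3, $\mathbb E[Y^2\mid Z=0]\le C$. The conditional mean of $(Z,U)$ given $Z=0$ is the origin, so $|b'|\le C$ and $\mathbb E[U^2\mid Z=0]\le C$.

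The conditional density $p(0,\cdot)/g(0)$ is at most $C$, by (F2) and Claim 1.3. Hence $\mathbb E[\,|U|\mid Z=0]\ge c$. The conditional mean of $U$ is zero, so its positive and negative parts both have conditional mean at least $c$. For $0<t_1<t_2$,
$$c\le\mathbb E[U_+\mid Z=0]\le t_1+t_2\,\mathbb P(t_1\le U\le t_2\mid Z=0)+C/t_2.$$
Fix an absolute $t_1$ small enough and an absolute $t_2$ large enough. Then the probability on the right is at least $c$, and since $g(0)\ge\frac1{24}$, some $u\in[t_1,t_2]$ has $p(0,u)\ge c$. The same holds for some $u\in[-t_2,-t_1]$.

The two events of Claim 1.2 lie in a disc of radius $C$ around the origin. So each contains a point where $p\ge c$, one with $z\ge\frac18$ and one with $z\le-\frac18$. The convex hull of these four points contains a disc of radius $c$ around the origin, and $p\ge c$ on it by log-concavity.

*Step 2: tilting the median line changes the mass only to second order.* Let $K$ be the convex body of (F4), and regard $\ell$ as a function of the angle. In polar coordinates, the probability of any cone with apex at the origin equals the area of its intersection with $K$. In particular $K$ has area $1$.

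By Step 1, $\ell\ge c$. A convex body of area $1$ that contains a centered disc of radius $c$ lies in a centered disc of radius $1/c$, so $\ell\le C$. The gauge of $K$ is $C$-Lipschitz and equals $1/\ell$ on the unit circle. It follows that $\ell^2$ is $C$-Lipschitz.

Let $Z_\varphi=Z\cos\varphi+U\sin\varphi$ and
$$H(\varphi)=\mathbb P(Z_\varphi>0)=\frac12\int_{\varphi-\pi/2}^{\varphi+\pi/2}\ell(\omega)^2\,d\omega.$$
Then $H'$ is $C$-Lipschitz, $H(0)=\frac12$, and
$$H'(0)=\tfrac12\big(\ell(\pi/2)^2-\ell(-\pi/2)^2\big)=\int_{\mathbb R}u\,p(0,u)\,du=0.$$
Therefore $|H(\varphi)-\frac12|\le C\sin^2\varphi$ for $|\varphi|\le\pi/2$.

*Step 3: from masses to medians.* The density of $Z_\varphi$ is at least $c$ at $0$ by Step 1, and at least $\frac1{24}$ at its median by Claim 1.3. It is log-concave, so it is at least $c$ between these two points. Hence
$$|\operatorname{med}Z_\varphi|\le C\,|H(\varphi)-\tfrac12|\le C\sin^2\varphi.$$
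The median is odd and homogeneous in $(\alpha,\beta)$, so the claim follows. ∎

*Proof of Claim 3.* Take $b=0$ and put $t=\langle V,e\rangle$. By (F2), $|t|\le L\sigma_1$ outside an event of probability at most $e^{1-L}$. If $S\le L\sigma_1$, then outside this event $\Gamma_e\le|t|\le L^2\lambda_1/S$. If $S>L\sigma_1$, fix an absolute $\varepsilon_0<c_1$ with $\varepsilon_0^{c_2}\le1/e$. By (F5), $|V|>\varepsilon_0S$ outside an event of probability at most $e^{-L}$. Outside both events, $\Gamma_e\le L^2\lambda_1/(\varepsilon_0S)$. This proves the tail bound, and integration gives the bound on $\mathbb E\Gamma_e$.

The last expectation in the claim is always at most $h$. If $S\le2\sigma_1/c_2$, then $h\le C\psi(h)$. Otherwise the exponent in (F5) is at least $2$, so $\mathbb E[1/|V|]\le C/S$. The expectation is then at most $C\min\{h,h^2/S\}\le C\psi(h)$. ∎

*Proof of Theorem 3.9(ii).* Suppose that no constant $c$ works. After translating and scaling, there is a sequence of centered Gaussian markets, of any dimensions, with $\lambda_1=1$ and $aS\to0$, each having an NE $(x_i,s_i)_{i\le 3}$. We pass to subsequences freely.

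In any market equilibrium, a consumer buys only from a firm whose distance exceeds the smallest distance by at most $a$. Equivalently, the squared distances differ by at most $a$ times the sum of the two distances. For bounded locations this error tends to $0$ in probability, since $\mathbb E|V|\le S$ and $S\ge1$.

*Step 1: the limit game.* We may assume that the span of $x_1,x_2,x_3,e_1$ has constant dimension $k\le4$, and we identify it isometrically with $\mathbb R^k$. Differences of squared distances to points of $\mathbb R^k$ depend only on the projection of $V$ onto $\mathbb R^k$. These projections converge in law to a centered Gaussian vector $X$. Its support $\Lambda$ is a nonzero subspace, because the variance along $e_1$ is $1$.

The locations stay bounded. To see this, note that if $|x|\to\infty$ and $y$ is bounded, then $|V-x|^2-|V-y|^2=|x|^2(1+o(1))$ in probability, and so $\mathbb P(|V-y|+a<|V-x|)\to1$. If all three locations diverged, the smallest firm would obtain almost the whole market by moving to $0$. If only some diverged, their shares would tend to $0$. Such a firm would secure a share bounded away from $0$ by moving to a point of $\Lambda$ other than the limits of the bounded locations.

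So $x_i\to p_i$ and $s_i\to\bar s_i$, with $\sum_i\bar s_i=1$. Let $A_i$ be the closed set of points at least as close to $p_i$ as to each other $p_j$. The portmanteau theorem gives, for every $y\in\mathbb R^k$,
$$\pi_i(y):=\mathbb P\big(|X-y|<|X-p_j|\ \text{ for all }j\ne i\big)\ \le\ \bar s_i\ \le\ \mathbb P(X\in A_i).\tag{6}$$
In particular $0<\bar s_i<1$ for all $i$. We show that (6) is impossible.

*Step 2: degenerate positions.* Suppose $p_i\notin\Lambda$, and let $y$ be its projection onto $\Lambda$. The set of points of $\Lambda$ counted by $\pi_i(y)$ is open in $\Lambda$ and contains the nonempty closed set $A_i\cap\Lambda$. Since $\Lambda$ is connected, either $\pi_i(y)=1$ or $\pi_i(y)>\mathbb P(X\in A_i)$. Both contradict (6). Hence all $p_i$ lie in $\Lambda$.

If the three points coincide, the smallest firm obtains more than $\frac13$ by a small move in a suitable direction. If they are collinear but not all equal, one extreme firm is alone at its location. It strictly enlarges its half-space by moving toward its neighbor. Both cases again contradict (6).

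*Step 3: a triangle.* This is the setting of Shaked (1975), and we give a short proof for the Gaussian case. Project $X$ onto the plane of the triangle, where it has a nondegenerate Gaussian density $q$. Choose coordinates in which the circumcircle is the unit circle. Let the firms be at angles $\omega_1<\omega_2<\omega_3$, extended by $\omega_{i+3}=\omega_i+2\pi$. Put $\beta_i=(\omega_{i+1}-\omega_i)/2\in(0,\pi)$ and $\gamma_i=\omega_i+\beta_i$, and define
$$M_j(\gamma)=\int_0^\infty r^j\,q(r\cos\gamma,r\sin\gamma)\,dr\qquad(j=0,1).$$
The market of firm $i$ is the cone between the angles $\gamma_{i-1}$ and $\gamma_i$.

If firm $i$ alone moves along the circle by a small angle $2\varphi$, to a point $y_i$, its cone turns by $\varphi$. The three turned cones partition the plane, so $\sum_i\pi_i(y_i)=1$. By (6), $\pi_i(y_i)=\bar s_i$, so each $y_i$ maximizes $\pi_i$. Differentiating in $\varphi$ shows that $M_1(\gamma_i+\varphi)$ does not depend on $i$.

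The gradient of $\pi_i$ at $y_i$ is the sum, over the two rivals $j$, of the integral of $(v-y_i)\,q(v)/|y_i-p_j|$ along the boundary ray shared with $j$. Its radial component vanishes. With $k_i=(M_0/M_1)(\gamma_i+\varphi)$, this reads
$$\frac{\cos(\beta_i-\varphi)-k_i}{\sin(\beta_i-\varphi)}+\frac{\cos(\beta_{i-1}+\varphi)-k_{i-1}}{\sin(\beta_{i-1}+\varphi)}=0\qquad(i=1,2,3).$$
The values $k_i=\cos\beta_i/\cos\varphi$ solve this system, as they make the two terms equal to $\tan\varphi$ and $-\tan\varphi$. The solution is unique, because a nonzero difference of two solutions would alternate in sign around a cycle of length three. Hence, for small $\varphi$,
$$M_0(\gamma_1+\varphi)\cos\varphi=M_1(\gamma_1+\varphi)\cos\beta_1.$$
Since $q$ is Gaussian, $M_0$ and $M_1$ are positive and real analytic, so the identity holds for all $\varphi$. At $\varphi=0$ it gives $\cos\beta_1>0$. At $\varphi=\pi/2$ it gives $\cos\beta_1=0$, a contradiction. ∎
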